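# A Third of the Pixels: The Threshold for Universal Adversarial Reprogramming

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversarial program is a fixed frame of pixels, placed around the inputs of a frozen neural network to make it perform a new task. We ask how large the frame must be if one size is to suffice for all tasks. For wide two-layer ReLU networks with random weights, $m$ input coordinates and $q$ program coordinates, we prove that the exact condition is $q>m/2+2$. Above this threshold, a single sufficiently wide network can be reprogrammed to compute every normalised two-layer network of width $L$ within error $\delta$, with a positive probability that does not depend on $L$ or $\delta$. That probability is $1-O(q^{-1/2})$ when $q\ge 4m$. At or below the threshold, there are explicit tasks on which, with probability arbitrarily close to one, no program does appreciably better than guessing. We also show that, in fixed dimensions, width $\exp(O(L\ln(2L/\delta)))$ suffices for any given target, and that this exponent is optimal up to a constant factor.

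## 1 Introduction

Elsayed et al. (2019) discovered that an image classifier can be made to solve an unrelated problem without any change to its weights. Each small input $x$ of the new problem is surrounded by the same frame $p$, called the *adversarial program*, and the answer is read from the output $\mathcal N(x,p)$.

Englert and Lazić (2022) showed that training is not needed for this. They proved that random two-layer ReLU networks can be reprogrammed for Bernoulli and Gaussian data models. Those tasks are solvable by linear classifiers, and the program sets the bias of every neuron by solving a linear system, so it needs at least as many coordinates as there are neurons. Their experiments varied the share of the image given to the program, and found that this share matters.

Several later results show that frozen random models are universal if enough is tuned. Williams et al. (2024) tune one bias per neuron. Hsu and Lai (2026) tune a prompt whose length grows with the required accuracy. Liu et al. (2026) tune an embedding whose dimension grows with the model to be simulated. In each case, harder tasks are paid for with more tunable numbers. The frame of an image, however, has a fixed size, which leads to our question:

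> What share of the pixels must an adversarial program occupy for a wide random network to be reprogrammable to every task?

There are two reasons to ask it.

**It is not evident that any share suffices.** As the width grows, a random network converges to a Gaussian field, and the programs index a family of functions with a fixed number of parameters. One might expect such a family to reach only tasks of bounded complexity.

**The size of the frame is under the defender's control.** Limiting the pixels that a user may set is an obvious precaution. It is useful to know when this restricts what can be computed, regardless of the size of the model.

### 1.1 Our contributions

We answer the question for the random networks of Englert and Lazić (2022). If inputs have $m$ coordinates and programs have $q$, then universal reprogramming has positive probability if and only if
$$q>m/2+2 .$$
Thus the program needs slightly more than a third of the pixels. For $28\times28$ greyscale inputs, a border three pixels wide is below the threshold and a border four pixels wide is above it.

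In Section 2 we show that, above the threshold, programs of one fixed dimension simulate two-layer networks of every size to every accuracy. The probability is close to one when $q\ge4m$ and $q$ is large. We give an explicit sufficient width, and a lower bound showing that its logarithm has the right order.

In Section 3 we show that, at or below the threshold, reprogramming fails on tasks whose classes are thin parallel stripes. This includes the critical case $q=m/2+2$. The same failure occurs for every $q$ if the length of the program is bounded.

Here is an informal account of the threshold. Under a long program with direction $s$, the network is nearly affine in $x$. A nonlinear task therefore requires the offset and the slope to vanish together. The offset is a differentiable function of $s$, and cancelling it costs one of the $q-1$ available dimensions. Each of the $m$ coordinates of the slope is a sum of random step functions of $s$. It behaves like a Brownian motion, so cancelling it costs only half a dimension. This leaves $q-2-m/2$ dimensions. When that number is positive, a network of width $k$ has about $k^{q-2-m/2}$ essentially different programs under which almost all its neurons cancel. Each such program exposes a different small set of neurons, and the adversary picks a set that computes the target.

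Section 4 discusses limitations. Appendix A gives further context and credits the techniques we use, and Appendices B and C contain the proofs.

## 2 Large programs

**Basic notations.** We write $[n]$ for $\{1,\dots,n\}$, $\|\cdot\|$ for Euclidean length, $\mathbb B^m$ for the closed unit ball of $\mathbb R^m$, $\mathbb S^{q-1}$ for the unit sphere of $\mathbb R^q$, and $\psi(y)=\max\{y,0\}$. Throughout, $m,q\ge1$.

**Random networks.** On an input $x\in\mathbb B^m$ and a program $p\in\mathbb R^q$, the network of width $k$ outputs
$$\mathcal N(x,p)=\sum_{j=1}^k a_j\,\psi(u_j^\top x+v_j^\top p).$$
The vectors $u_j\in\mathbb R^m$ and $v_j\in\mathbb R^q$ are standard Gaussian, the signs $a_j\in\{\pm1\}$ are uniform, and all are independent. Up to a positive factor, this is the network of Englert and Lazić (2022), with inputs and programs combined as in their Scheme 1.

By rotational invariance, our positive results also apply to additive programs in $\mathbb R^d$ when the inputs lie in a subspace of dimension $m$, with $q=d-m$. This covers their Scheme 2, in which a small image is upscaled linearly. By homogeneity, the radius of the input ball is immaterial.

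**Targets.** An *$L$-target* is a function
$$T(x)=\sum_{i=1}^L\sigma_i\,\psi(\alpha_i^\top x+\beta_i),\qquad \sigma_i\in\{\pm1\},\quad \|\alpha_i\|\le1,\quad|\beta_i|\le1 .$$
We say that $\mathcal N$ *$\delta$-simulates* $T$ if some program $p$ satisfies
$$\max_{x\in\mathbb B^m}|\mathcal N(x,p)-T(x)|<\delta .$$
Positive multiples of targets are dense in $C(\mathbb B^m)$ (Leshno et al., 1993). Simulating targets therefore yields, for example, every labelling of every finite dataset, including every Boolean function on the vertices of a hypercube.

**Simulation by programs of fixed dimension.** Our main result in this section puts no restriction on $L$ or $\delta$ in terms of $q$.

**Theorem 1.** *Consider either of the following cases:*

1. *$q>m/2+2$ and $q'=q$;*
2. *$q\ge4m$ and $q'=q-m$.*

*For every $\gamma>0$ there is $k_0=k_0(m,q,\gamma)$ with the following property. Suppose that $k\ge k_0$, $L\ge1$ and $\delta\in(0,1]$ satisfy*
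$$k^{\,q'-2-m/2}\ \ge\ \Big(\frac{L\ln k}{\delta}\Big)^{(m+9)(L+q)},\tag{1}$$
*and let $\mathcal T$ be any nonempty finite set of $L$-targets. Then $\mathcal N$ $\delta$-simulates all but at most a $\gamma$ fraction of $\mathcal T$, with probability at least $c(m,q)>0$ in case 1, and at least $1-C/\sqrt q$ in case 2. Here $C$ is an absolute constant.*

The programs in the proof have length $k(L\ln k/\delta)^2$. Under each of them, $L$ neurons of $\mathcal N$ imitate those of the target. Every other neuron is affine on $\mathbb B^m$, and these affine functions sum to almost zero.

**The cost in width.** For fixed $m$ and $q$, condition (1) holds once $\ln k\ge C(m,q)\,L\ln(2L/\delta)$. No choice of weights does substantially better.

**Proposition 2.** *For all integers $\ell,M\ge2$, put $L=3\ell$ and $\delta=1/(4\ell M)$. There is a set of $M^\ell$ $L$-targets such that every network of width $k$, with arbitrary weights, $\delta$-simulates at most $(2\ell^2Mk)^q$ of them.*

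Take $M\ge\ell$ and let $\ell\to\infty$. Simulating a constant fraction of this set, or each of its members with constant probability, then requires $\ln k=\Omega(L\ln(2L/\delta))$.

## 3 Small programs

**Striped tasks.** For a positive integer $\nu$, let $\mathcal D_\nu$ be the distribution of $(x,y)$ where $x$ is uniform on $\mathbb B^m$ and $y=\operatorname{sgn}\sin(\nu x_1)$. The *accuracy* of a program $p$ on $\mathcal D_\nu$ is
$$\max_{\varsigma\in\{\pm1\}}\ \mathbb P_{(x,y)\sim\mathcal D_\nu}\{\varsigma\,y\,\mathcal N(x,p)>0\},$$
so the adversary may also choose the label mapping.

**Failure of reprogramming.** In the next theorem the width tends to infinity while the task is held fixed. The failure is therefore not due to a shortage of neurons.

**Theorem 3.** *If $q\le m/2+2$, then for every $\gamma>0$,*
$$\lim_{\nu\to\infty}\ \limsup_{k\to\infty}\ \mathbb P\{\text{some program has accuracy at least }1/2+\gamma\text{ on }\mathcal D_\nu\}=0 .$$
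*The same holds for every $q$ if programs are restricted to a fixed bounded set.*

The second statement says that universality needs programs much longer than the inputs, or equivalently faint inputs. This is consistent with the experiments of Englert and Lazić (2022), in which small input weights usually worked best.

**The threshold.** Define the probability of universality by
$$P(m,q)=\inf_{L\ge1,\ \delta>0}\ \liminf_{k\to\infty}\ \mathbb P\{\mathcal N\ \delta\text{-simulates every }L\text{-target}\}.$$
Here one network must serve all the targets, and only the program may change.

**Corollary 4.** *We have $P(m,q)>0$ if and only if $q>m/2+2$. If $q\ge4m$, then $P(m,q)\ge1-C/\sqrt q$.*

## 4 Conclusion and future work

We determined exactly how many coordinates an adversarial program needs for a wide random two-layer ReLU network to be universal. The number depends only on the input dimension. Above it, the complexity of the task can be paid for entirely by width, and at or below it, it cannot.

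For $m/2+2<q<4m$ we prove only that $P(m,q)$ is positive. In fixed dimensions it is always less than one (see the end of Appendix C). We leave open the smallest ratio $q/m$ at which it tends to one as $m\to\infty$.

Our results concern the existence of programs, and give no efficient way to find them. The widths are also far beyond practice, as Proposition 2 shows they must be for complex targets and small frames. Finally, we have not treated additive programs when the inputs span the whole space, or deeper networks.

## A Additional related works

**Universality with few parameters.** Birkhoff (1929) constructed an entire function whose translates approximate every entire function. Maiorov and Pinkus (1999) constructed an activation for which networks of a fixed size are universal, and Petrov et al. (2024) constructed transformers that are universal under prompting. These objects are designed for the purpose, whereas ours is a standard random initialisation. We know of no earlier task-independent bound on the program size for such networks.

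**Lottery tickets.** Matching each target neuron with a neuron from a large random pool is an idea from the strong lottery ticket literature (Malach et al., 2020). There the remaining neurons are pruned. Here they stay, and the same $q$ numbers must both select the matches and cancel everything else.

**Random fields.** Di Lillo (2025) gave numerical evidence that infinite-width ReLU networks have infinitely many critical points, and suggested that they form a fractal set. The second moment method for zeros of Gaussian fields is classical (Kahane, 1985). We apply it at finite width and at the scale of individual neurons. We sharpen it by conditioning on a few statistics, in the spirit of Robinson and Wormald (1992). Lemma 13 adapts the covering argument of Talagrand (1998), developed further by Dalang et al. (2017), to a random zero set. Proposition 2 uses standard region counting, as in Bartlett et al. (1998).

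## B Proofs for large programs

Asymptotics are as $k\to\infty$ with $m,q$ fixed. They are uniform over all $L,\delta$ satisfying (1), all targets and, unless stated otherwise, all directions. Constants $C,c>0$ may depend on $m$, $q$ and the bound $\Lambda$ introduced below. A probability is *negligible* if it decays faster than every power of $k$. Put
$$\varepsilon=\frac{\delta}{L\ln k},\qquad R=\frac k{\varepsilon^2},\qquad\theta_0=\frac1{k\varepsilon^{m+7}} .$$
From (1) and the definition of $\varepsilon$,
$$\varepsilon\le1/\ln k,\qquad L\le1/\varepsilon,\qquad\varepsilon^{m+9}\ge1/k,\qquad\varepsilon^{(m+9)L}\ge k^{-q}.\tag2$$
For unit vectors $s,s'\in\mathbb R^q$, we write $\theta$ for their angle and $t=\cos\theta$. We ignore the null set of pairs with $s'=\pm s$.

### B.1 Good directions

Set aside $L$ groups of $g=\lfloor\varepsilon^5k\rfloor$ neurons each, and call them the *pool*. The pool has at most $\varepsilon^4k$ neurons. The other $n=k-Lg\sim k$ neurons, indexed by $[n]$, are the *bulk*. Define
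$$H(s)=\frac1{\sqrt n}\sum_{j\in[n]}a_j\psi(v_j^\top s),\qquad G(s)=\frac1{\sqrt n}\sum_{j\in[n]}a_ju_j\big(1+\operatorname{sgn}(v_j^\top s)\big).$$

Fix a target $T$ and a direction $s$. A neuron $j$ in group $i$ *matches* if
$$a_j=\sigma_i,\qquad\|u_j-\alpha_i\|\le\varepsilon,\qquad|Rv_j^\top s-\beta_i|\le\varepsilon .$$
Let $E_T(s)$ be the event that every group contains a match. Let $J$ consist of the first match in each group that has one. Define $\tilde H(s)$ and $\tilde G(s)$ like $H(s)$ and $G(s)$, with the same factor $1/\sqrt n$, but summing over the pool neurons outside $J$.

Put $h=\varepsilon/(R\sqrt n)$. We call $s$ *good* for $T$ if $E_T(s)$ holds,
$$|H(s)+\tilde H(s)|<h,\qquad\|G(s)+\tilde G(s)\|\le\varepsilon/\sqrt n,\tag3$$
and
$$|v_j^\top s|>\varepsilon/k\quad\text{for all }j\in[k]\setminus J.\tag4$$

**Lemma 5.** *For large $k$, if $\max_j\|u_j\|\le\ln k$ and $s$ is good for $T$, then $\mathcal N$ $\delta$-simulates $T$ with the program $Rs$.*

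*Proof.* For $j\notin J$, condition (4) gives $R|v_j^\top s|>1/\varepsilon\ge\|u_j\|$, so neuron $j$ is affine on $\mathbb B^m$. Together these neurons output
$$R\sqrt n\,\big(H(s)+\tilde H(s)\big)+\tfrac12\sqrt n\,\big(G(s)+\tilde G(s)\big)^\top x,$$
which by (3) is at most $2\varepsilon$ in absolute value. Each neuron in $J$ is within $2\varepsilon$ of the corresponding neuron of $T$. The total error is at most $4L\varepsilon=4\delta/\ln k<\delta$. ∎

### B.2 Conditioning

Let $U$ be the $n\times m$ matrix with rows $a_ju_j$, and $V$ the $n\times q$ matrix with rows $v_j$, for $j\in[n]$. Then $U$ is standard Gaussian and independent of $V$ and the signs. Apply the Gram–Schmidt process to the all-ones vector followed by the columns of $V$, obtaining orthonormal vectors $e_0,\dots,e_q\in\mathbb R^n$. Put
$$W=\frac1{\sqrt n}\sum_{j\in[n]}a_j,\qquad Z=U^\top e_0,\qquad A=U^\top(e_1,\dots,e_q).$$
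The entries of $Z\in\mathbb R^m$ and $A\in\mathbb R^{m\times q}$ are independent standard Gaussians, independent of $V$, the signs and the pool.

Let $\mathcal F$ be generated by $Z$, $A$ and the bulk signs. Conditioning on $\mathcal F$ does not change the joint law of $V$ and the pool. **In Lemmas 7–10, all probabilities and expectations are conditional on $\mathcal F$, and we assume $|W|,\|Z\|,\|A\|\le\Lambda$ for a fixed $\Lambda$.** The estimates are uniform on this event.

Define
$$\lambda_0^2=\frac{\pi-1}{2\pi},\quad r_0=\frac{\sin\theta+(\pi-\theta)\cos\theta-1}{\pi-1},\qquad\lambda_1^2=1-\frac2\pi,\quad r_1=\frac{\arcsin t-t}{\pi/2-1}.$$
For standard Gaussian $v$, the variables $\psi(v^\top s)$ and $\psi(v^\top s')$ have variance $\lambda_0^2$ and correlation $r_0$. The variable $\operatorname{sgn}(v^\top s)-\sqrt{2/\pi}\,v^\top s$ is orthogonal to all affine functions of $v$. It has variance $\lambda_1^2$, and correlation $r_1$ with its counterpart at $s'$.

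We compare $H$ and $G$ with two independent Gaussian fields:

- $H^*(s)$ has mean $W/\sqrt{2\pi}$, variance $\lambda_0^2$ and correlation $r_0$;
- $G^*(s)$ has mean $Z+\sqrt{2/\pi}\,As$, and independent coordinates of variance $\lambda_1^2$ and correlation $r_1$.

Write $\varphi_0(s)$ and $\varphi_0(s,s')$ for the densities at the origin of $H^*(s)$ and of $(H^*(s),H^*(s'))$. Define $\varphi_1$ likewise from $G^*$, and put
$$K(s,s')=\frac{\varphi_0(s,s')\,\varphi_1(s,s')}{\varphi_0(s)\varphi_0(s')\,\varphi_1(s)\varphi_1(s')}.$$

**Lemma 6.** *We have $|r_0|\le|t|$, $|r_1|\le|t|^3$ and $1-|r_1|\ge\sin\theta$.*

*Proof.* By Hermite expansion, $r_0$ and $r_1$ are power series in $t$ with nonnegative coefficients summing to one. They start at degrees one and three respectively, which gives the first two bounds.

For the third, since $r_1$ is odd, we may take $t\in[0,1]$. The function $1-\sqrt{1-t^2}-r_1$ vanishes at $0$ and at $1$. Its derivative has the sign of
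$$\frac\pi2-1-\frac t{1+\sqrt{1-t^2}},$$
which is first positive and then negative. Hence the function is nonnegative. ∎

Let $S=\mathbb S^{q-1}$ in case 1, and let $S$ be the unit sphere of $\ker A$ in case 2. In both cases $S$ is almost surely the unit sphere of a space of dimension $q'$, and $q'>m/2+2$. Let $\mu$ be the uniform probability measure on $S$. Under $\mu\otimes\mu$, the density of $\theta$ is proportional to $(\sin\theta)^{q'-2}$, so $(\sin\theta)^{-1-m/2}$ is integrable. By Lemma 6 we have $K\le C(\sin\theta)^{-1-m/2}$, and therefore
$$I:=\iint K\,d\mu\,d\mu\le C.\tag5$$

### B.3 Local estimates

We treat the pool, the offset and the slope in turn.

**Lemma 7.** *For all targets $T,T'$:*

1. *$\mathbb P(E_T(s))\ge\varepsilon^{(m+9)L}$;*
2. *if $\sin\theta\ge\theta_0$, then $\mathbb P(E_T(s)\cap E_{T'}(s'))=(1+o(1))\,\mathbb P(E_T(s))\,\mathbb P(E_{T'}(s'))$;*
3. *$|\tilde H(s)|+\|\tilde G(s)\|\le C\varepsilon$, except with negligible probability.*

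*Proof.* Fix a group. Let $\rho$, $\rho'$ and $\rho''$ be the probabilities that a given neuron in it matches for $(T,s)$, for $(T',s')$, and for both. Then $\rho$ and $\rho'$ are of order $\varepsilon^{m+1}/R$, so $g\rho$ is of order $\varepsilon^{m+8}$. The group contains a match for $(T,s)$ with probability at least $g\rho/2\ge\varepsilon^{m+9}$. The groups are independent, which gives part 1.

The density of $(v^\top s,v^\top s')$ is at most $1/(2\pi\sin\theta)$, so $\rho''\le C\varepsilon^m(\varepsilon/R)^2/\sin\theta$. The two events that the group contains a match have covariance
$$(1-\rho-\rho'+\rho'')^g-(1-\rho-\rho'+\rho\rho')^g,$$
which is at most $g|\rho''-\rho\rho'|$ in absolute value. Relative to the product of their probabilities, this is at most $C/(g\varepsilon^m\sin\theta)\le C\varepsilon^2$. Multiplying over the $L\le1/\varepsilon$ groups gives part 2.

For part 3, the sums over the whole pool have at most $\varepsilon^4k$ independent centred sub-Gaussian terms. They exceed $\varepsilon\sqrt n$ in norm with probability at most $Ce^{-c/\varepsilon^2}$, which is negligible by (2). Removing $J$ changes them by $O(L)=o(\varepsilon\sqrt n)$. ∎

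Let $\chi(y)=\max\{1-|y|/h,0\}$.

**Lemma 8.** *For all real $y,y'$,*
$$\mathbb E\,\chi(H(s)+y)\le Ch,\qquad\mathbb E\big[\chi(H(s)+y)\,\chi(H(s')+y')\big]\le Ch^2/\sin\theta .$$
*The first bound also holds conditionally on any single $v_j$. If $y,y'=O(\varepsilon)$, then the two expectations equal $h(\varphi_0(s)+o(1))$ and $h^2(\varphi_0(s,s')+o(1))$, the latter uniformly when $\sin\theta$ is bounded away from zero.*

*Proof.* Let $\Phi(\xi,\xi')=\mathbb E\exp\big(\mathrm i\xi\psi(v^\top s)+\mathrm i\xi'\psi(v^\top s')\big)$ and $\zeta=\xi s+\xi's'$. We claim that
$$|\Phi(\xi,\xi')|\le\exp\big(-c\min\{1,\|\zeta\|^2\}\big).\tag6$$

Work in the plane spanned by $s$ and $s'$. Every sector at the origin with angle at least $\pi/2$ contains a unit disc on which the Gaussian density exceeds an absolute constant. The characteristic function of the uniform law on a unit disc, at frequency $z$, has modulus at most $1-c\min\{1,\|z\|^2\}$. So if the phase in $\Phi$ equals $z^\top v$ on such a sector, then $|\Phi|\le1-c'\min\{1,\|z\|^2\}$.

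If $\theta\le\pi/2$, use the sector where $v^\top s$ and $v^\top s'$ are both positive, on which $z=\zeta$. Otherwise use the two sectors where exactly one of them is positive. There $z$ is $\xi s$ or $\xi's'$, and one of these has length at least $\|\zeta\|/2$. This proves (6).

Consequently, whatever the signs $a_j$, the characteristic function of $(H(s),H(s'))$ has modulus at most $e^{-c\|\zeta\|^2}+e^{-cn}$. The Fourier transform of $\chi/h$ takes values in $[0,1]$, has integral $2\pi/h$, and tends to one locally uniformly. The map $(\xi,\xi')\mapsto\zeta$ has Jacobian $\sin\theta$. By Fourier inversion, the second expectation divided by $h^2$ is at most
$$C/\sin\theta+e^{-cn}/h^2,$$
and the last term is $o(1)$ by (2).

By Taylor expansion, the characteristic functions of $(H(s),H(s'))$ and $(H^*(s),H^*(s'))$ differ by $O(n^{-1/2})$ on compact sets. The asymptotic formula follows by dominated convergence, with majorant $Ce^{-c\|\zeta\|^2}$. The one-point statements follow in the same way from (6) with $\xi'=0$, using the other $n-1$ neurons if $v_j$ is fixed. ∎

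Let $\omega$ be the volume of the ball of radius $\varepsilon/\sqrt n$ in $\mathbb R^m$.

**Lemma 9.** *Suppose $\sin\theta\ge\theta_0$. Outside an event of negligible probability determined by $V$, the following hold conditionally on $V$, for all vectors $y,y'$ of length $O(\varepsilon)$.*

1. *The probability that $\|G(s)+y\|\le\varepsilon/\sqrt n$ is $\omega(\varphi_1(s)+o(1))$.*
2. *The probability that this holds together with $\|G(s')+y'\|\le\varepsilon/\sqrt n$ is at most $C\omega^2(\sin\theta)^{-m/2}$. It equals $\omega^2(\varphi_1(s,s')+o(1))$, uniformly when $\sin\theta$ is bounded away from zero.*

Part 1 applies to every $s$, by choosing $s'$ orthogonal to it.

*Proof.* Put
$$c_\pm^2=2\Big(1\pm\frac2\pi\arcsin t\Big),\qquad f_\pm(v)=\frac{\operatorname{sgn}(v^\top s)\pm\operatorname{sgn}(v^\top s')}{c_\pm}.$$
Then $\mathbb Ef_\pm^2=1$ and $|f_\pm|\le C\theta_0^{-1/2}$. Consider the $q+3$ functions consisting of the constant $1$, the coordinates of $v$, and $f_\pm$. By Bernstein's inequality, their empirical Gram matrix on $v_1,\dots,v_n$ is entrywise within $\varepsilon$ of its expectation, except with probability $C\exp(-cn\theta_0\varepsilon^2)$. This is negligible because $k\theta_0\varepsilon^2\ge\varepsilon^{-6}$.

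In the expected Gram matrix, the first $q+1$ functions are orthonormal. The Schur complement of their block is diagonal, with entries $2\lambda_1^2(1\pm r_1)/c_\pm^2$. These entries are at least $\lambda_1^2/2$, because $r_1$ has the sign of $t$ and
$$1-\tfrac2\pi\arcsin|t|\le\sin\theta\le1-|r_1| .$$
Hence the empirical Schur complement lies between $1-C\varepsilon$ and $1+C\varepsilon$ times the expected one, in the semidefinite order.

Given $\mathcal F$ and $V$, the columns of $U$ are fixed along $e_0,\dots,e_q$, and are independent standard Gaussians on the orthogonal complement. So $(G(s),G(s'))$ is Gaussian, and independent across the $m$ coordinates. In each coordinate, the covariance matrix of the pair $(G(s)\pm G(s'))/c_\pm$ is exactly the empirical Schur complement. The Gram estimate also shows that the mean of $G(s)$ is $Z+\sqrt{2/\pi}\,As+O(\varepsilon)$, and likewise at $s'$.

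Thus the covariance matrix of $(G(s),G(s'))$ is within factors $1\pm C\varepsilon$ of that of $(G^*(s),G^*(s'))$, and the means differ by $O(\varepsilon)$. Both parts follow from the formula for a Gaussian density, using $1-r_1^2\ge\sin\theta$. ∎

### B.4 Moments

We now weigh the directions that satisfy $E_T(s)$ and (3). Define
$$X_T(s)=\frac{\mathbf 1_{E_T(s)}\ \chi\big(H(s)+\tilde H(s)\big)\ \mathbf 1\{\|G(s)+\tilde G(s)\|\le\varepsilon/\sqrt n\}}{\mathbb P(E_T(s))\ h\,\omega\,\varphi_0(s)\,\varphi_1(s)},\qquad X_T=\int X_T(s)\,d\mu(s).$$
Let $Y_T$ be the part of this integral that comes from directions violating (4). If $X_T>Y_T$, then some direction is good for $T$.

The point of the next lemma is that the limiting mixed moment does not depend on the targets.

**Lemma 10.** *For all $L$-targets $T,T'$, possibly equal,*
$$\mathbb EX_T=1+o(1),\qquad\mathbb E[X_TX_{T'}]=I+o(1),\qquad\mathbb EY_T=o(1).$$

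*Proof.* By (2) and Lemma 7, $X_T(s)$ is bounded by a fixed power of $k$. The negligible events in Lemmas 7 and 9 therefore contribute $o(1)$, even when summed over $k$ terms. In each calculation we integrate first over $U$ using Lemma 9, then over $V$ using Lemma 8, and last over the pool using Lemma 7. This gives $\mathbb EX_T(s)=1+o(1)$, and hence the first claim.

For the second claim, suppose first that $\sin\theta\ge\theta_0$. The three lemmas give
$$\mathbb E[X_T(s)X_{T'}(s')]\le C(\sin\theta)^{-1-m/2}.$$
They also show that this expectation is $K(s,s')+o(1)$, uniformly when $\sin\theta$ is bounded away from zero. The majorant is integrable and $\theta_0\le\varepsilon^2\to0$, so these pairs contribute $I+o(1)$.

Now suppose that $\sin\theta<\theta_0$. Discard the indicator of $E_{T'}(s')$ and the condition on $G(s')$, but keep both factors $\chi$. Then
$$\mathbb E[X_T(s)X_{T'}(s')]\le\frac C{\mathbb P(E_{T'}(s'))\,\omega\,\sin\theta}\le\frac{Ck^{m/2}}{\varepsilon^{(m+9)L+m}\,\sin\theta}.$$
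The integral of $1/\sin\theta$ over these pairs is at most $C\theta_0^{q'-2}$. They therefore contribute at most
$$C\,k^{-(q'-2-m/2)}\ \varepsilon^{-(m+9)L-m-(m+7)(q'-2)},$$
which is at most $C\varepsilon$ by (1). This proves the second claim.

For the third, it suffices to show for each $j\in[k]$ that
$$\mathbb E\big[X_T(s)\,\mathbf 1\{j\notin J,\ |v_j^\top s|\le\varepsilon/k\}\big]\le C\varepsilon/k .$$
The event $|v_j^\top s|\le\varepsilon/k$ has probability at most $\varepsilon/k$. If $j$ is in the bulk, apply Lemma 8 conditionally on $v_j$. If $j$ is in the pool, then $E_T(s)$ and $j\notin J$ together imply that every group has a match other than $j$. The latter event is independent of $v_j$ and has probability at most $\mathbb P(E_T(s))$. Both cases give the required bound. ∎

In case 2 we need $I$ to be close to one. This is the reason for working in $\ker A$, where the mean of $G^*$ is constant.

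**Lemma 11.** *In case 2, suppose that $q'\ge350$, $\|Z\|^2\le0.34\,q'$ and $W^2\le q'/100$. Then $I\le1+Ce^{0.4W^2}/\sqrt q$, for an absolute constant $C$.*

*Proof.* Since $As=0$ on $S$, the formula for a bivariate Gaussian density gives
$$K=(1-r_0^2)^{-1/2}\exp\Big(\frac{W^2}{\pi-1}\cdot\frac{r_0}{1+r_0}\Big)\cdot(1-r_1^2)^{-m/2}\exp\Big(\frac{\|Z\|^2}{\lambda_1^2}\cdot\frac{r_1}{1+r_1}\Big).$$
Put $b_0=1+W^2/2$ and $b_1=0.95\,q'$. Then $b_0\ge\max\{1/2,W^2/(\pi-1)\}$, and since $m\le q'/3$, also $b_1\ge\max\{m/2,\|Z\|^2/\lambda_1^2\}$. Using $r/(1+r)\le\ln(1+|r|)$ and Lemma 6,
$$K\le\prod_{i=0}^1(1-r_i^2)^{-b_i}(1+|r_i|)^{b_i}\le(1-|t|)^{-b_0}(1-|r_1|)^{-b_1}=:\bar K .$$
By Lemma 6 again, and $1/(1-|t|)\le2/(1-t^2)$,
$$K-1\le\bar K\ln\bar K\le2^{b_0+1}\big(b_0|t|+q'|t|^3\big)(1-t^2)^{-b_0-1-b_1/2}.$$
The density of $t$ is at most $\sqrt{q'}\,(1-t^2)^{(q'-3)/2}$. In the product of these two bounds, the exponent of $1-t^2$ is at least $0.02\,q'-3.5\ge q'/100$. Hence
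$$I-1\le2^{b_0+1}\sqrt{q'}\int_{\mathbb R}\big(b_0|t|+q'|t|^3\big)e^{-q't^2/100}\,dt\le\frac{C\,b_02^{b_0}}{\sqrt{q'}} .$$
Finally, $b_02^{b_0}\le Ce^{0.4W^2}$ and $q'\ge3q/4$. ∎

*Proof of Theorem 1.* Fix $\Lambda$ and $\eta\in(0,1/2)$, and work conditionally on $\mathcal F$ with $|W|,\|Z\|,\|A\|\le\Lambda$. Let $\bar X$ be the average of $X_T$ over $T\in\mathcal T$. By Lemma 10,
$$\mathbb E\bar X=1+o(1),\qquad\mathbb E\bar X^2=I+o(1),\qquad\mathbb E(X_T-\bar X)^2=o(1),$$
uniformly in $\mathcal T$ and $T$. By the Paley–Zygmund inequality, $\bar X>2\eta$ with probability at least $(1-2\eta)^2/I-o(1)$.

By Markov's inequality, with probability $1-o(1)$, all but a $\gamma$ fraction of $\mathcal T$ satisfy both $|X_T-\bar X|\le\eta$ and $Y_T\le\eta$. When $\bar X>2\eta$, each such target has $X_T>Y_T$, and so has a good direction.

Unconditionally, $\max_j\|u_j\|\le\ln k$ with probability $1-o(1)$. By Lemma 5, the probability in the theorem is therefore at least
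$$(1-2\eta)^2\ \mathbb E\big[I^{-1}\,\mathbf 1\{|W|,\|Z\|,\|A\|\le\Lambda\}\big]-o(1).\tag7$$

In case 1, take $\eta=1/4$, and choose $\Lambda=\Lambda(m,q)$ so that the event in (7) has probability at least $1/2$. Then (5) gives a lower bound $c(m,q)>0$.

In case 2, we may assume $q'\ge350$ by enlarging $C$. Take $\eta=1/q$, and choose $\Lambda$ so that the event in (7) has probability at least $1-1/q$. Since $m\le q'/3$, Chebyshev's inequality shows that the hypotheses of Lemma 11 fail with probability at most $C/q$. Since $W$ is a normalised Rademacher sum, $\mathbb Ee^{0.4W^2}\le\sqrt5$. Using $1/I\ge2-I$ where Lemma 11 applies, we conclude that (7) is at least $1-C/\sqrt q$ for large $k$, with $C$ absolute. ∎

### B.5 The lower bound on width

*Proof of Proposition 2.* For $i\in[\ell]$, let $x^{(i)}=(i/\ell,0,\dots,0)$. For $c\in[M]^\ell$, let
$$T_c(x)=\sum_{i=1}^\ell\frac{c_i}{2M}\Big[\psi\Big(x_1-\frac{i-1}\ell\Big)-2\psi\Big(x_1-\frac i\ell\Big)+\psi\Big(x_1-\frac{i+1}\ell\Big)\Big].$$
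This is a $3\ell$-target, and $T_c(x^{(i)})=2\delta c_i$.

An arrangement of $b$ hyperplanes in $\mathbb R^q$ has at most $(b+1)^q$ open regions. Ignoring degenerate equations, the hyperplanes $u_j^\top x^{(i)}+v_j^\top p=0$ thus give at most $(2\ell k)^q$ regions. On each of them, every $\mathcal N(x^{(i)},p)$ is affine in $p$. The equations $\mathcal N(x^{(i)},p)=(2l+1)\delta$, for $i\in[\ell]$ and $l\in[M-1]$, cut each region into at most $(\ell M)^q$ open pieces.

The programs that simulate $T_c$ form an open set, which meets some piece if it is nonempty. No piece meets these sets for two different vectors $c$. ∎

## C Proofs for small programs

For $z=(x,p)$ and $w_j=(u_j,v_j)$, put
$$F_k(z)=\frac{\mathcal N(x,p)}{\sqrt k},\qquad\Gamma_k(z)=\frac1{\sqrt k}\sum_{j=1}^ka_ju_j\,\mathbf 1\{w_j^\top z>0\}.$$
We call $(F_k,\Gamma_k)$ the *profile* of the network. Its components are positively homogeneous of degrees one and zero, so we regard it as a bounded function on $\mathbb S^{m+q-1}$, with the uniform norm.

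The summands, indexed by $z$, form VC-subgraph classes with square-integrable envelopes. Such classes satisfy the uniform central limit theorem (van der Vaart and Wellner, 1996, Theorems 2.5.2 and 2.6.7). Hence $(F_k,\Gamma_k)$ converges weakly in the uniform norm to a continuous centred Gaussian field $(F,\Gamma)$ with the same covariances.

We prove two properties of this limit. The first controls bounded programs and holds for every $q$.

**Lemma 12.** *Almost surely, for every $p\in\mathbb R^q$, the set $\{x\in\mathbb B^m:F(x,p)=0\}$ has Lebesgue measure zero.*

*Proof.* For $p=0$ this follows from Fubini's theorem. Now fix distinct points $x^{(1)},\dots,x^{(2q+1)}$. For $p\ne0$, the vectors $(x^{(i)},p)$ are pairwise non-parallel. The functions $w\mapsto\psi(w^\top(x^{(i)},p))$ then have their kinks on distinct hyperplanes, so they are linearly independent. Hence the vector $(F(x^{(i)},p))_i$ has a density that is bounded locally uniformly in $p\ne0$.

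Since $\mathbb E(F(z)-F(z'))^2\le\|z-z'\|^2$, the field $F$ is almost surely locally Hölder with exponent $1/2$. Cover a compact set of nonzero programs by $O(r^{-q})$ balls of radius $r$. Suppose the Hölder constant is at most $b$, and the $2q+1$ values vanish together somewhere in one of the balls. Then at its centre they are all at most $b\sqrt r$ in absolute value. By a union bound, this has probability $O(r^{-q}r^{(2q+1)/2})$, which tends to zero with $r$.

Letting $b$ and the compact set grow, we see that almost surely these values have no common zero $p\ne0$. By Fubini's theorem, almost surely the same is true for almost every tuple of points. A zero set of positive measure, for some $p\ne0$, would give a set of exceptional tuples of positive measure. ∎

The second property controls long programs, and is where the threshold enters.

**Lemma 13.** *If $q\le m/2+2$, then almost surely no $s\in\mathbb S^{q-1}$ satisfies both $F(0,s)=0$ and $\Gamma(0,s)=0$.*

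*Proof.* Let $\mathcal Z=\{s\in\mathbb S^{q-1}:F(0,s)=0\}$. If $q=1$, this set is almost surely empty, so assume $q\ge2$.

Comparing covariances, we have $2\Gamma(0,s)=Z+B(s)$, where $Z$ is standard Gaussian in $\mathbb R^m$, and $B$ is a continuous centred Gaussian field with independent coordinates of covariance $1-2\theta/\pi$. Moreover, $Z$, $B$ and $F(0,\cdot)$ are independent. A common zero exists exactly when $-Z\in B(\mathcal Z)$. It therefore suffices to prove that $B(\mathcal Z)$ almost surely has volume zero.

Subdivide the faces of $[-1,1]^q$ dyadically and project them radially to the sphere. This gives nested closed *cells*. A cell $Q$ of level $l$ has diameter $O(2^{-l})$, and its uniform measure $\mu(Q)$ is of order $2^{-l(q-1)}$. The hypothesis on $q$ gives
$$2^{-l(1+m/2)}\le C\mu(Q).\tag8$$
We need two facts about cells.

*A cell $Q$ of level $l$ meets $\mathcal Z$ with probability at most $C2^{-l}$.* We may assume that $l$ is large. Fix $s\in Q$, and write $F(0,s')=\kappa(s')F(0,s)+F^\circ(s')$, with $F^\circ$ independent of $F(0,s)$. Then $\kappa\ge1/2$ on $Q$. Also $F^\circ(s)=0$, and the increments of $F^\circ$ have standard deviation at most the Euclidean distance. Dudley's entropy bound gives $\mathbb E\sup_Q|F^\circ|\le C2^{-l}$. A zero in $Q$ forces $|F(0,s)|\le2\sup_Q|F^\circ|$, and the claim follows by independence.

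Now fix $\eta>0$, and call a cell $Q$ of level $l$ *flat* if $\operatorname{diam}B(Q)\le\eta2^{-l/2}$.

*Each fixed $s$ almost surely lies in a flat cell.* Let $Q_l$ be nested cells containing $s$, and put
$$\Delta=\liminf_{l\to\infty}\,2^{l/2}\operatorname{diam}B(Q_l).$$
Parametrise $Q_l$ by $[0,1]^{q-1}$, subtract from $B$ its value at a corner, and multiply by $2^{l/2}$. Since $\mathbb E\|B(s)-B(s')\|^2=4m\theta/\pi$, the resulting fields are tight by Kolmogorov's criterion. A subsequential limit is a centred Gaussian measure on a separable Banach space, so it gives positive mass to every open ball around zero. By the portmanteau theorem and Fatou's lemma, $\mathbb P\{\Delta\le\eta'\}>0$ for every $\eta'>0$.

The field $B$ is isotropic, so its spherical harmonic components are independent. They are smooth, so removing finitely many of them does not change $\Delta$. By Kolmogorov's zero-one law, $\Delta=0$ almost surely, which proves the claim.

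To finish, fix a level $l$. Cover the sphere by the maximal flat cells of level at most $l$, together with the *remaining* cells of level $l$, namely those contained in none of the former. This cover depends only on $B$, which is independent of $\mathcal Z$. By the first fact,
$$\mathbb E\operatorname{vol}B(\mathcal Z)\le C\,\mathbb E\sum_{Q\text{ in the cover}}2^{-\operatorname{level}(Q)}\big(\operatorname{diam}B(Q)\big)^m .$$
The maximal flat cells have disjoint interiors, so by (8) they contribute at most $C\eta^m$.

For cells of level $l$, Dudley's bound and Gaussian concentration give $\mathbb E(\operatorname{diam}B(Q))^{2m}\le C2^{-lm}$. By the Cauchy–Schwarz inequality and (8), the remaining cells contribute at most
$$C\int\mathbb P\{s\text{ lies in no flat cell of level at most }l\}^{1/2}\,d\mu(s).$$
By the second fact, this tends to zero as $l\to\infty$. Thus $\mathbb E\operatorname{vol}B(\mathcal Z)\le C\eta^m$, where $C$ does not depend on $\eta$, and we let $\eta\to0$. ∎

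*Proof of Theorem 3.* Let $\mathcal C_\nu$ be the uniform closure of the set of profiles of all networks, of any width, that have a program with accuracy at least $1/2+\gamma$ on $\mathcal D_\nu$. By the portmanteau theorem, the limit superior in the statement is at most $\mathbb P\{(F,\Gamma)\in\mathcal C_\nu\}$. It suffices to show that, whenever the conclusions of Lemmas 12 and 13 hold, $(F,\Gamma)$ belongs to only finitely many $\mathcal C_\nu$.

Suppose otherwise. Then there are profiles $(f_l,g_l)$ converging uniformly to $(F,\Gamma)$, frequencies $\nu_l\to\infty$, and programs $p_l$ such that
$$\big|\mathbb E_x\big[\operatorname{sgn}\sin(\nu_lx_1)\,\operatorname{sgn}f_l(x,p_l)\big]\big|\ge2\gamma,\tag9$$
where $x$ is uniform on $\mathbb B^m$. We show that $\operatorname{sgn}f_l(\cdot,p_l)$ converges almost everywhere along a subsequence. This contradicts (9), since the square waves $\operatorname{sgn}\sin(\nu x_1)$ converge weakly to zero in $L^2(\mathbb B^m)$. After passing to a subsequence, one of two cases holds.

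**Case $p_l\to p$.** Then $f_l(x,p_l)\to F(x,p)$, which is nonzero for almost every $x$ by Lemma 12.

**Case $\|p_l\|\to\infty$ and $s_l:=p_l/\|p_l\|\to s$.** By homogeneity, uniform convergence and the continuity of $\Gamma$,
$$f_l(x,p_l)=f_l(0,p_l)+\int_0^1g_l(\tau x,p_l)^\top x\,d\tau=b_l+\Gamma(0,s)^\top x+o(1),$$
where $b_l=\|p_l\|\,f_l(0,s_l)$. We may assume that $b_l\to b\in[-\infty,\infty]$. If $b$ is infinite, the signs are eventually constant. If $b$ is finite, then $F(0,s)=0$, so $\Gamma(0,s)\ne0$ by Lemma 13. The signs then converge off the hyperplane $b+\Gamma(0,s)^\top x=0$.

If programs are restricted to a bounded set, only the first case arises, and it uses no assumption on $q$. ∎

*Proof of Corollary 4.* Suppose $q>m/2+2$, and fix $L$ and $\delta\le1$. The $L$-targets form a compact subset of $C(\mathbb B^m)$, so they have a finite $\delta/2$-net $\mathcal T$. Apply Theorem 1 with error $\delta/2$ and with $\gamma<1/|\mathcal T|$. Condition (1) holds for all large $k$, and a network that $\delta/2$-simulates all of $\mathcal T$ $\delta$-simulates every $L$-target. This gives both lower bounds on $P(m,q)$.

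Suppose $q\le m/2+2$. For each $\nu$, a suitable positive multiple of a fine piecewise linear interpolant of $\sin(\nu x_1)$ is a target. For small enough $\delta$, any program that $\delta$-simulates it has accuracy at least $3/4$ on $\mathcal D_\nu$. Theorem 3 with $\gamma=1/4$ now gives $P(m,q)=0$. ∎

Finally, we justify the statement in Section 4 that $P(m,q)<1$ always. The constant spherical harmonic component of $F(0,\cdot)$ is a nondegenerate Gaussian, independent of the other components. So with positive probability $F(0,\cdot)$ has no zero on $\mathbb S^{q-1}$. On that event the conclusion of Lemma 13 holds whatever $q$ is, and the proofs above bound $P(m,q)$ by the probability of the complement.
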